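\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Density of lower- or upper-$C^2$ functions]{Density of locally lower- or upper-$C^2$ functions with a common constant, with application to oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bundle method of Dao, Gwinner, Noll and Ovcharova has only critical accumulation points if the objective has bounded level sets and is, at each point, lower-$C^1$ or upper-$C^1$. We ask whether this result has a quantitative version when the objective is, near each point, $\rho$-weakly convex or $\rho$-weakly concave with one fixed constant $\rho>0$. Each of the two types by itself admits complexity bounds which do not depend on the dimension. We prove that the choice between them at each point destroys these bounds, however small $\rho$ is. The reason is a density theorem: every smooth function on $\R^n$, $n\geq2$, whose Hessian is indefinite only on a bounded set is a $C^1$-limit of smooth functions whose Hessian is everywhere within $\rho$ of a semidefinite matrix. It follows that on this class, for fixed Lipschitz constant and initial gap and suitable fixed tolerances, randomized algorithms using local information need $2^{\Theta(n)}$ queries to get near a point with small gradient, and deterministic ones need $2^{\Theta(n)}$ queries even for Goldstein criticality.
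\end{abstract}

\section{Introduction}
We study the number of oracle calls needed to find an approximately critical point of the program
\begin{equation}\label{program}
\mbox{minimize } f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is Lipschitz, behaves like a maximum of smooth functions in some regions, and like a minimum of smooth functions in the others. This situation was singled out by Dao, Gwinner, Noll and Ovcharova \cite{dgno}, who met the first type in friction laws and the second in delamination laws. The two types had been handled by different cutting plane oracles \cite{noll}. Theorem 1 of \cite{dgno} shows that a single bundle method suffices. If $f$ is at each point lower-$C^1$ or upper-$C^1$ and the initial level set is bounded, then all accumulation points of its serious iterates are critical. The type may change from one point to another.

The theorem gives no rate. A rate requires a constant in the hypothesis, because every $C^1$ function is of both types. The usual constant is a one-sided curvature bound $\rho$. If $f$ is $\rho$-weakly convex near every point, then a point close to one with a small subgradient can be found with a number of calls independent of $n$ \cite{dd,dg}. The same holds, by plain subgradient descent, if $f$ is $\rho$-weakly concave near every point. In neither case does the size of the neighborhoods matter. The natural candidate for a quantitative form of \cite[Theorem 1]{dgno} is therefore a bound of the same kind for the class $\mathcal M(\rho)$ of functions which have one of these two properties near each point. The limiting case supports this guess. By a theorem of Sacksteder \cite{sack}, a smooth member of $\mathcal M(0)$ with bounded level sets is convex as soon as $n\geq2$.

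We show that the guess is wrong for every $\rho>0$ and for every algorithm based on local information. Our main result, Theorem \ref{density}, says that for $n\geq2$ any smooth function whose Hessian is indefinite only on a bounded set can be moved into $\mathcal M(\rho)$ by a $C^1$-small smooth perturbation supported in that set. In particular, the closure of $\mathcal M(\rho)$ under locally uniform convergence contains all Lipschitz functions, although the $\rho$-weakly convex and the $\rho$-weakly concave functions each form a closed set.

Two lower bounds follow. For general Lipschitz functions, Kornowski and Shamir \cite{ks} proved that getting near a point with small subgradient takes exponentially many queries, even with randomization. For the weaker criticality notion of Goldstein \cite{gold}, dimension-free deterministic algorithms were ruled out in \cite{jordan,tianso}, and Ding and Yuan \cite{dy} obtained an exponential bound. These results impose no curvature bound on the objective, and their conclusions are false for $\rho$-weakly convex and for $\rho$-weakly concave functions with $\rho$ fixed. We prove that both exponential bounds hold within $\mathcal M(\rho)$, for smooth functions with bounded level sets, and with constants which do not depend on $\rho>0$.

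The proof of Theorem \ref{density} adds rapid oscillations of small amplitude, an idea which goes back to Nash \cite{nash} and to Gromov's convex integration \cite{gromov}. For constraints on the Hessian, such constructions often give solutions of limited regularity, which satisfy the constraint almost everywhere \cite{ms}, in a weak sense \cite{lp}, or on an open dense set \cite{bh}. Smooth hypersurfaces with boundary and approximately prescribed principal curvatures are obtained in \cite{gk}, up to regular homotopy. Here we need a smooth approximation which satisfies the constraint at every point. The difficulty is that a continuous Hessian can only pass from the convex to the concave regime through matrices of norm at most $\rho$. We resolve it by superposing two families of waves, whose interaction yields a gain even where both of them vanish, and by lowering the approximate rank of the indefinite Hessians one unit at a time.

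The paper is organized in the following way. Section \ref{classes} introduces the function classes. Section \ref{oracle} describes the oracle model and the positive result which serves as a benchmark. Section \ref{elements} contains the two steps of the construction, and section \ref{main} the approximation theorem. The lower bounds are derived in section \ref{application}.

\section{Lower- and upper-$C^2$ functions with a common constant}\label{classes}
We write $B(x,\delta)$ for the closed Euclidean ball, $\partial f$ for the Clarke subdifferential, and $\|g\|_{C^1}=\sup_x(|g(x)|+\|\nabla g(x)\|)$. Smooth means $C^\infty$. Level sets are the sets $\{f\leq c\}$.

\begin{definition}
Let $\rho\geq0$. A function $f$ is $\rho$-weakly convex on a ball if $f+\frac\rho2\|\cdot\|^2$ is convex there, and $\rho$-weakly concave if $-f$ is $\rho$-weakly convex. We denote by $\mathcal M(\rho)$ the class of functions $f:\R^n\to\R$ such that every point is the center of a ball of positive radius on which $f$ has one of these two properties.
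\end{definition}

Weakly convex functions are lower-$C^2$ by \cite[Theorem 10.33]{rw}, hence lower-$C^1$ in the sense of Spingarn \cite{spin}. Members of $\mathcal M(\rho)$ with bounded level sets are therefore covered by \cite[Theorem 1]{dgno}. Since convexity is a local property, a function which is $\rho$-weakly convex near every point is so on all of $\R^n$.

Let $\Sn$ be the space of symmetric matrices with the operator norm. For $M\in\Sn$, $n\geq2$, let $\sigma_1(M)\geq\dots\geq\sigma_n(M)$ be the moduli of the eigenvalues, and put $\sigma_{n+1}(M)=0$. We measure indefiniteness by
\[
\iota(M)=\big[\min\{\lambda_{\max}(M),-\lambda_{\min}(M)\}\big]_+,\qquad
\iota_k(M)=\min\{\iota(M),\sigma_k(M)\}.
\]
All these functions are $1$-Lipschitz. We have $\iota_{n+1}=0$, and $\iota_2=\iota$ because $\iota\leq\sigma_2$. A smooth function with $\iota(\nabla^2f(x))<\rho$ for all $x$ belongs to $\mathcal M(\rho)$, because at each point $\nabla^2f\succ-\rho I$ or $\nabla^2f\prec\rho I$, and both conditions are open.

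\begin{remark}\label{rigid}
The case $\rho=0$ is rigid. Let $n\geq2$ and let $f\in\mathcal M(0)$ be smooth with bounded level sets. Its graph is a complete hypersurface with semidefinite second fundamental form, hence with nonnegative sectional curvatures. Such a hypersurface bounds a convex set unless it is flat \cite{sack}, and in the flat case it is a cylinder over a plane curve \cite{hn}. Bounded level sets prevent $f$ from being concave or from being affine along a line. So $f$ is convex.
\end{remark}

\section{The oracle model}\label{oracle}
An algorithm generates queries $x^1=0,x^2,x^3,\dots$, where $x^{k+1}$ depends only on the germs of $f$ at $x^1,\dots,x^k$. A randomized algorithm may in addition use a random seed, with the usual measurability assumptions. The output is counted as a query. The germ contains function values, subgradients, Clarke directional derivatives and all higher derivatives. The model thus includes the method of \cite{dgno}, with any rule for recycling planes and any second-order term computed from local data.

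Let $\mathcal F(L,\Delta)$ be the set of $L$-Lipschitz functions on $\R^n$ with $f(0)-\inf f\leq\Delta$, and let $\partial_\delta f(x)$ be the convex hull of the sets $\partial f(y)$, $y\in B(x,\delta)$.

\begin{definition}
A point $x$ is $(\delta,\epsilon)$-near-critical if $\dist(0,\partial f(y))\leq\epsilon$ for some $y\in B(x,\delta)$. It is $(\delta,\epsilon)$-Goldstein critical if $\dist(0,\partial_\delta f(x))\leq\epsilon$.
\end{definition}

The first property implies the second. Both are easy to achieve if $f$ has a single type, and more generally if the type can be chosen on balls of a fixed radius. The argument is a routine variant of the proximally guided subgradient method \cite{dg}, and we include it for comparison.

\begin{proposition}\label{easy}
Let $\delta>0$, $0<\epsilon\leq L$ and $\rho\leq\epsilon/(2\delta)$. There is a deterministic algorithm, using one function value and one subgradient per query, with the following property. If $f\in\mathcal F(L,\Delta)$ is $\rho$-weakly convex or $\rho$-weakly concave on each ball of radius $2\delta$, then one of the first $1+152\Delta L^2/(\delta\epsilon^3)$ queries is $(\delta,\epsilon)$-near-critical.
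\end{proposition}

\begin{proof}
We may assume $\rho=\epsilon/(2\delta)$. A round starting at $x$ makes $N=\lceil36L^2/\epsilon^2\rceil$ queries of the projected subgradient method for $p=f+\frac\rho2\|\cdot-x\|^2$ on $B(x,\delta)$, beginning with $x$. It then queries $x-\delta g/\|g\|$, where $g\in\partial f(x)$ is the first subgradient, provided $g\neq0$. The next round starts at the point with the least value of $f$.

Suppose $x$ is not near-critical. If $f$ is $\rho$-weakly concave on $B(x,2\delta)$, the last query lowers $f$ by at least $\delta\epsilon-\rho\delta^2/2=3\delta\epsilon/4$. Otherwise $p$ is convex there, and its subgradients on $B(x,\delta)$ have norm in $(\epsilon/2,3L/2]$. The minimum of $p+\frac\epsilon2\|\cdot-x\|$ over $B(x,\delta)$ is then attained on the boundary, so $\min_{B(x,\delta)}p\leq f(x)-\delta\epsilon/2$. The subgradient method has error at most $3L\delta/(2\sqrt N)\leq\delta\epsilon/4$, see \cite[Section 3.2]{nest}. In both cases $f$ drops by at least $\delta\epsilon/4$. There are at most $4\Delta/(\delta\epsilon)$ such rounds, each with at most $38L^2/\epsilon^2$ queries.
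\end{proof}

\section{Elements of the construction}\label{elements}
This section provides a perturbation which decreases a suitable function of the Hessian pointwise, and then uses it to pass from a bound on $\iota_{k+1}(\nabla^2f)$ to a bound on $\iota_k(\nabla^2f)$.

\subsection{Flexible matrices}
Let $U\subset\Sn$ be open and $\Psi:U\to\R$ smooth. Let $V(M)\subset\R^n$, $M\in U$, be subspaces whose orthogonal projectors depend smoothly on $M$.

\begin{definition}
A matrix $M\in U$ is flexible for $(\Psi,V)$ if
\begin{enumerate}
\item[$(F_1)$] the quadratic form $v\mapsto\Psi'(M)[vv^\top]$ takes both signs on $V(M)$,
\item[$(F_2)$] $\Psi''(M)[vv^\top,vv^\top]<0$ for every $v\in V(M)\setminus\{0\}$.
\end{enumerate}
\end{definition}

Near a flexible matrix, the Gram--Schmidt process gives smooth fields $u(M),v(M)\in V(M)$ which are orthogonal for the form in $(F_1)$, and on which this form has the values $1$ and $-1$. Rescaling $u+v$ and $u-v$, we obtain smooth fields $\xi(M),\eta(M)\in V(M)$ on an open neighborhood $U_0\subset U$ such that
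\begin{equation}\label{fields}
\begin{gathered}
\Psi'[\xi\xi^\top]=\Psi'[\eta\eta^\top]=0,\qquad b:=\Psi'[\xi\eta^\top+\eta\xi^\top]\neq0,\\
\Psi''[\xi\xi^\top,\xi\xi^\top]=\Psi''[\eta\eta^\top,\eta\eta^\top]=-2.
\end{gathered}
\end{equation}

\subsection{The corrugation step}
A small wave in direction $\xi$ decreases $\Psi(\nabla^2g)$ to second order, but gains nothing at its nodes. The next lemma uses the direction $\eta$ and the condition $b\neq0$ to spread the gain to all points. The partition of unity in the space of values, with cells labelled by parity, is adapted from De Lellis and Sz\'ekelyhidi \cite{dls}.

\begin{lemma}\label{corrugation}
Suppose \eqref{fields} holds on $U_0$, and let $\varphi:\Sn\to[0,1]$ be smooth with compact support in $U_0$. There exist $C,\alpha_0>0$ with the following property. Let $0<\alpha\leq\alpha_0$, $\zeta>0$, and let $g$ be a smooth function for which $X=\{x:\nabla^2g(x)\in\supp\varphi\}$ is compact. Then there is a smooth $\widetilde g$ with $\supp(\widetilde g-g)\subset X$ and $\|\widetilde g-g\|_{C^1}\leq\zeta$, such that for every $x\in X$ the matrices $M=\nabla^2g(x)$ and $\widetilde M=\nabla^2\widetilde g(x)$ satisfy
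\begin{enumerate}
\item[(a)] $\widetilde M=M+P+E$ with $P,E\in\Sn$, $\operatorname{range}P\subset V(M)$, $\|P\|\leq C\alpha$, $\|E\|\leq\zeta$,
\item[(b)] $\widetilde M\in U$ and $\Psi(\widetilde M)\leq\Psi(M)-\frac12\alpha^2\varphi(M)^2+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants denoted by $C$ depend only on $n,\Psi,\xi,\eta,\varphi$. In particular, they do not depend on the mesh $r\in(0,1]$ introduced next.

1) Identify $\Sn$ with $\R^d$. Fix a smooth $\chi$ with compact support in $(-1,1)^d$ and $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^2=1$, and put $\chi_z(M)=\chi(M/r-z)$. We keep the finitely many $z$ for which $\supp\chi_z$ meets $\supp\varphi$, and choose $M_z$ in the intersection. Number the residue classes of $\mathbb Z^d$ modulo $2$, and let $l(z)\in\{1,\dots,2^d\}$ be the number of the class of $z$. If $z\neq z'$ and $\chi_z\chi_{z'}\not\equiv0$, then $l(z)\neq l(z')$. For $y\in\R^n$ define
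\[
A=\sqrt2\sum_z\chi_z(M)\cos\big(l(z)\xi(M_z)^\top y\big),\qquad
B=\sqrt2\sum_z\chi_z(M)\cos\big(l(z)\eta(M_z)^\top y\big).
\]

2) By a wave of type $(p,q)\in\mathbb Z^2$ we mean a term $c(M)\cos(\omega^\top y)$, with $c$ smooth on $U_0$ and $\omega\in\R^n$ constant, such that
\begin{equation}\label{type}
\|\omega-p\xi(M)-q\eta(M)\|\leq Cr\quad\mbox{whenever }M\in\supp\varphi\mbox{ and }c(M)\neq0.
\end{equation}
The product of two waves of types $(p,q)$ and $(p',q')$ is the sum of two waves of types $(p,q)\pm(p',q')$.

Since $\xi$ is Lipschitz on $\supp\varphi$, the function $A$ is a sum of waves of types $(l(z),0)$. On $\supp\varphi$ we have $\sum\chi_z^2=1$. Hence $A^2-1$ is there a sum of waves of types $(2l(z),0)$ and $(l(z)\pm l(z'),0)$ with $l(z)\neq l(z')$. So only types $(p,0)$ with $p\neq0$ occur in $A$ and in $A^2-1$. Likewise, only types $(0,q)$ with $q\neq0$ occur in $B$ and in $B^2-1$. With $\mu=\Psi''[\xi\xi^\top,\eta\eta^\top]$, it follows that
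\[
Z=-\mu AB-(A^2-1)(B^2-1)
\]
is on $\supp\varphi$ a finite sum of waves of types with $pq\neq0$. In all these sums $|p|,|q|\leq2^{d+1}$. Moreover $\sum|c(M)|\leq C$ on $\supp\varphi$, because at most $2^d$ of the numbers $\chi_z(M)$ are nonzero.

3) Put $a=\alpha\varphi(M)$ with $\alpha\leq1$. Multiply each wave of $A$ by $a/p^2$, each wave of $B$ by $a/q^2$, and each wave of $Z$ by $a^2/(pqb)$, where $(p,q)$ is its type. This gives a finite list of waves $c_j(M)\cos(\omega_j^\top y)$ of types $(p_j,q_j)$, with $\supp c_j\subset\supp\varphi$. For $M\in\supp\varphi$ let $v_j=p_j\xi(M)+q_j\eta(M)$ and
\[
P(M,y)=\sum_jc_j(M)\cos(\omega_j^\top y)\,v_jv_j^\top .
\]
The range of $P$ lies in $V(M)$, and
\[
P=a(A\,\xi\xi^\top+B\,\eta\eta^\top)+a^2R,\qquad |A|,\,|B|,\,\|R\|\leq C.
\]
By \eqref{fields} we have $\Psi'(M)[v_jv_j^\top]=p_jq_jb$, hence $\Psi'(M)[P]=a^2Z$. For small $\alpha$ the segment from $M$ to $M+P$ stays in a fixed compact subset of $U$, and Taylor's formula gives
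\begin{align*}
\Psi(M+P)&\leq\Psi(M)+a^2(Z-A^2-B^2+\mu AB)+Ca^3\\
&=\Psi(M)-a^2(1+A^2B^2)+Ca^3 .
\end{align*}
So there is $\alpha_0$, independent of $r$, such that for $\alpha\leq\alpha_0$
\begin{equation}\label{gain}
\Psi(M+P(M,y))\leq\Psi(M)-\tfrac12a^2\qquad(M\in\supp\varphi,\ y\in\R^n).
\end{equation}

4) Extend the $c_j$ by zero and put
\[
\widetilde g(x)=g(x)-\lambda^{-2}\sum_jc_j(\nabla^2g(x))\cos(\lambda\omega_j^\top x).
\]
The functions $c_j(\nabla^2g(\cdot))$ are smooth and supported in the compact set $X$. For $\lambda\geq1$ we therefore have $\|\widetilde g-g\|_{C^1}\leq C'/\lambda$ and, by \eqref{type},
\[
\|\widetilde M-M-P(M,\lambda x)\|\leq Cr+C'/\lambda\qquad(x\in X),
\]
where $C'$ may depend on $g$ and $r$, but not on $\lambda$. Choosing first $r$ small and then $\lambda$ large makes both errors as small as we wish. This gives (a), and (b) follows from \eqref{gain} and the uniform continuity of $\Psi$ on compact subsets of $U$.
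\end{proof}

\subsection{Reduction of the rank}
The gain in Lemma \ref{corrugation} is of order $\alpha^2$, while the Hessian moves by order $\alpha$. Repeated use may therefore carry the Hessian far away. We deal with this by a family of constraints $\Psi_t\leq0$ which is tightened only on a fixed compact set.

\begin{lemma}\label{rank}
Let $2\leq k\leq n$, $s>0$, and let $\Omega\subset\R^n$ be open and bounded. Let $f$ be smooth, with $\nabla^2f$ semidefinite at each point outside $\Omega$ and $\iota_{k+1}(\nabla^2f)\leq s$ everywhere. Then for every $\zeta>0$ there is a smooth $g$ such that $g-f$ has compact support in $\Omega$, $\|g-f\|_{C^1}\leq\zeta$, and $\iota_k(\nabla^2g)\leq4\sqrt n\,s$ everywhere.
\end{lemma}

\begin{proof}
1) Consider the open set
\[
U=\{M\in\Sn:\ \sigma_{k+1}(M)<2s<\iota_k(M)\}.
\]
A matrix $M\in U$ has exactly $k$ eigenvalues of modulus greater than $2s$, and both signs occur among them. Let $V(M)$ be the sum of their eigenspaces. It depends smoothly on $M$, as $\pm2s$ are not eigenvalues. Let $M_V$ be the restriction of $M$ to $V(M)$, and define smooth positive functions on $U$ by
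\[
D=|\det M_V|,\qquad H=\|\operatorname{adj}M_V\|_F=D\,\|M_V^{-1}\|_F,
\]
where $\operatorname{adj}$ is the adjugate and $\|\cdot\|_F$ the Frobenius norm. On $U$ we have
\begin{equation}\label{DH}
\sigma_k/\sqrt k\leq D/H\leq\sigma_k\leq\iota,\qquad H\geq(2s)^{k-2}\sigma_1\geq(2s)^{k-1}.
\end{equation}

The values of $\nabla^2f$ which lie in $U$ are taken on $\Omega$, so they are bounded, and so are the corresponding values of $D$ and $H$. For $H_0$ large we can therefore choose a smooth convex function $\kappa:\R\to[0,\infty)$ with $-\frac12\leq\kappa'\leq0$ and $\kappa=0$ on $[H_0,\infty)$, such that $D\leq3s\kappa(H)$ at all these values. For $t\geq0$ put
\[
\Psi_t=D-3s\big(H+t\kappa(H)\big),
\]
and let
\[
K=\{M\in U:\ \sigma_{k+1}\leq3s/2,\ D\geq3sH,\ H\leq H_0\}.
\]
By \eqref{DH}, $K$ is bounded and $\iota_k\geq3s$ on $K$. Hence its closure lies in $U$, and $K$ is compact. We record that
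\begin{equation}\label{outside}
[\Psi_t(M)]_+\mbox{ is independent of }t\geq0\quad\mbox{if }M\in U\setminus K,\ \sigma_{k+1}(M)\leq3s/2 .
\end{equation}
Indeed, for such $M$ either $D<3sH$ or $\kappa(H)=0$.

2) We claim that every $M\in K$ is flexible for $(\Psi_t,V)$ when $0\leq t\leq1$. Note that $\frac12\leq1+t\kappa'\leq1$.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $M_V$, with orthonormal eigenvectors $v_1,\dots,v_k$. Then $D=\prod_j|\lambda_j|$ and $H^2=\sum_jD^2/\lambda_j^2$. The derivative of $D$ in direction $\lambda_iv_iv_i^\top$ is $D$, and that of $H$ is $H-D^2/(\lambda_i^2H)\in[0,H)$. Consequently
\[
\lambda_i\,\Psi_t'(M)[v_iv_i^\top]>D-3sH\geq0 .
\]
As the $\lambda_i$ take both signs, $(F_1)$ holds.

Now let $v\in V(M)\setminus\{0\}$. For small $|\tau|$ the matrix $M+\tau vv^\top$ has the same space $V$. The determinant and the adjugate of its restriction are affine in $\tau$. With $N=M_V^{-1}$, the derivative of the adjugate is
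\[
J=\det M_V\,\big((v^\top Nv)N-Nvv^\top N\big).
\]
We have $J\neq0$, since $N$ has rank $k\geq2$ and $Nvv^\top N$ has rank one. Also $Jv=0$, whereas $\operatorname{adj}M_V$ is invertible. So $J$ and $\operatorname{adj}M_V$ are linearly independent. Denoting derivatives at $\tau=0$ by dots, we get $\ddot H>0$ and $\ddot D=0$, whence
\[
\ddot\Psi_t=-3s\big((1+t\kappa'(H))\ddot H+t\kappa''(H)\dot H^2\big)<0 .
\]
This is $(F_2)$.

3) Call $t>0$ attainable if for every $\zeta>0$ there is a smooth $g$ such that $g-f$ has compact support in $\Omega$, $\|g-f\|_{C^1}\leq\zeta$, and every value $M$ of $\nabla^2g$ satisfies
\begin{equation}\label{attain}
\iota_{k+1}(M)\leq s+\zeta,\qquad\mbox{and}\quad\Psi_t(M)\leq\zeta\ \mbox{ if }M\in U .
\end{equation}
The choice $g=f$ shows that $t=1$ is attainable. Let $t^*\leq1$ be the infimum of the attainable values. Every $t>t^*$ is attainable, because $\Psi_t$ is nonincreasing in $t$. We will show $t^*=0$. Assume $t^*>0$ and write $\Psi=\Psi_{t^*}$.

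By 2) and compactness there are cutoff functions $\varphi_1,\dots,\varphi_m$, each as in Lemma \ref{corrugation} with its own fields $\xi,\eta$, such that the interiors of the sets $\{\varphi_i=1\}$ cover $K$. Choose $\beta>0$ such that every ball of radius $\beta$ with center in $K$ lies in one of these sets. Let $C,\alpha_0$ be valid for all $\varphi_i$. Fix $\alpha\in(0,\alpha_0]$ with $mC\alpha\leq\beta/2$, and then $\tau\in(0,t^*)$ with $3s\tau\kappa(0)\leq\alpha^2/4$. Thus
\begin{equation}\label{shift}
|\Psi_{t^*\pm\tau}-\Psi|\leq\alpha^2/4\quad\mbox{on }U.
\end{equation}

4) Let $\zeta>0$ satisfy $(m+1)\zeta\leq\frac12\min\{s,\beta\}$, and take $g$ as in 3) for $t^*+\tau$ and $\zeta$. Apply Lemma \ref{corrugation} successively with $\varphi_1,\dots,\varphi_m$, each time with $\alpha$ and $\zeta$. At every stage the Hessian is semidefinite outside $\Omega$, so the closed set $X$ is a compact subset of $\Omega$. The result $\widetilde g$ differs from $f$ by a function with compact support in $\Omega$, and $\|\widetilde g-f\|_{C^1}\leq(m+1)\zeta$.

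Fix $x$ and let $M_0,\dots,M_m$ be the successive Hessians at $x$. We check that $M_m$ satisfies \eqref{attain} for $t^*-\tau$, with $(m+1)\zeta$ in place of $\zeta$. If $M_0\notin U$, then $M_m=M_0$ and this is clear.

Let $M_0\in U$. Then all $M_i$ lie in $U$, and $\sigma_{k+1}(M_0)=\iota_{k+1}(M_0)\leq s+\zeta$. A symmetric matrix $P$ with range in $V(M)$ vanishes on $V(M)^\perp$, so $\sigma_{k+1}(M+P)\leq\sigma_{k+1}(M)$ by the min-max principle. Part (a) of Lemma \ref{corrugation} now gives
\[
\sigma_{k+1}(M_m)\leq s+(m+1)\zeta\leq3s/2,\qquad\|M_i-M_j\|\leq m(C\alpha+\zeta)\leq\beta .
\]
Suppose $M_0$ or $M_m$ lies in $K$. Then for some $i$ the whole chain lies in $\{\varphi_i=1\}$, and part (b) gives $\Psi(M_m)\leq\Psi(M_0)-\alpha^2/2+m\zeta$. By \eqref{shift},
\[
\Psi_{t^*-\tau}(M_m)\leq\Psi_{t^*+\tau}(M_0)+m\zeta\leq(m+1)\zeta .
\]
If neither lies in $K$, we still have $\Psi(M_m)\leq\Psi(M_0)+m\zeta$, and \eqref{outside} gives
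\[
[\Psi_{t^*-\tau}(M_m)]_+=[\Psi(M_m)]_+\leq[\Psi_{t^*+\tau}(M_0)]_++m\zeta\leq(m+1)\zeta .
\]
Since $m$ and $\tau$ were fixed before $\zeta$, the value $t^*-\tau$ is attainable. This contradiction proves $t^*=0$.

5) Choose $t>0$, and decrease the given $\zeta$, so that $\zeta<s$ and $3st\kappa(0)+\zeta\leq s(2s)^{k-1}$. Take $g$ as in 3). Let $M$ be a value of $\nabla^2g$ with $\iota_k(M)>2s$. As $\iota_{k+1}(M)<2s<\iota(M)$, we have $\sigma_{k+1}(M)<2s$, so $M\in U$. Now \eqref{attain} and \eqref{DH} give $D\leq4sH$, and hence $\sigma_k(M)\leq4\sqrt k\,s$.
\end{proof}

\section{Main approximation result}\label{main}
We can now prove the density theorem, followed by a version for nonsmooth functions.

\begin{theorem}\label{density}
Let $n\geq2$, let $F:\R^n\to\R$ be smooth, and suppose the set $\Omega$ of points where $\nabla^2F$ is indefinite is bounded. Then for all $\rho,\zeta>0$ there is a smooth function $f$ such that $f-F$ has compact support in $\Omega$, $\|f-F\|_{C^1}\leq\zeta$, and at every $x\in\R^n$
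\[
\nabla^2f(x)\succ-\rho I\qquad\mbox{or}\qquad\nabla^2f(x)\prec\rho I .
\]
In particular, $f\in\mathcal M(\rho)$.
\end{theorem}

\begin{proof}
The set $\Omega$ is open. Choose $s>0$ with $(4\sqrt n)^{n-1}s<\rho$. Since $\iota_{n+1}=0$, we can apply Lemma \ref{rank} for $k=n,n-1,\dots,2$ in turn, starting from $F$, with $(4\sqrt n)^{n-k}s$ in place of $s$ and $\zeta/n$ in place of $\zeta$. None of these steps changes the Hessian outside $\Omega$. The last function satisfies $\iota(\nabla^2f)=\iota_2(\nabla^2f)<\rho$.
\end{proof}

\begin{corollary}\label{lipschitz}
Let $n\geq2$ and let $F:\R^n\to\R$ be $L$-Lipschitz. Let $S$ be a finite, possibly empty, set of points near each of which $F$ is affine. For every ball $B$ and all $\rho,\zeta>0$ there is a smooth $(L+\zeta)$-Lipschitz function $f\in\mathcal M(\rho)$ with bounded level sets, such that $f=F$ near $S$, $f\geq F-\zeta$ on $\R^n$, and
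\[
|f(x)-F(x)|\leq\zeta,\qquad\nabla f(x)\in\partial_\zeta F(x)+B(0,\zeta)\qquad(x\in B).
\]
In particular, every Lipschitz function on $\R^n$ is a locally uniform limit of smooth functions $f_j\in\mathcal M(1/j)$.
\end{corollary}

\begin{proof}
Convolve $F$ with an even mollifier of small support. The result $F_1$ is smooth and $L$-Lipschitz, equals $F$ near $S$, and satisfies $|F_1-F|\leq\zeta/2$ and $\nabla F_1(x)\in\partial_\zeta F(x)$ everywhere. Let
\[
G(x)=(L+\zeta/2)\sqrt{1+\|x\|^2}-R,
\]
with $R$ so large that $G<F_1$ on $B\cup S$. Take a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $0\leq\psi'\leq1$, and $\psi'=1$ on $[1,\infty)$. Put $F_2=F_1+\psi(G-F_1)$. Then $F_2\geq F_1$, with equality near $B\cup S$, and $\nabla F_2$ is a convex combination of $\nabla F_1$ and $\nabla G$. Outside a compact set, $F_2$ differs from the coercive convex function $G$ by a constant. Apply Theorem \ref{density} to $F_2$ with tolerance $\zeta/2$. Near $S$ the Hessian of $F_2$ vanishes, so the function is not changed there.
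\end{proof}

\section{Application to oracle complexity}\label{application}
Both lower bounds use the fact that Theorem \ref{density} leaves a function unchanged wherever it is already locally convex. An algorithm which queries only such points does not see the perturbation.

\subsection{Deterministic algorithms}
We use the following result of Ding and Yuan \cite[Theorem 2.2]{dy}. Let $n\geq3$, $L,\Delta>0$, let $T\geq1$ be an integer, and suppose
\begin{equation}\label{range}
0<\delta<\Delta/L,\qquad0<\epsilon<L/3,\qquad T+1<\Big(\frac{L-\epsilon}{2\epsilon}\Big)^{(n-2)/2}.
\end{equation}
Then for every deterministic algorithm there is $F\in\mathcal F(L,\Delta)$ for which none of $x^1,\dots,x^T$ is $(\delta,\epsilon)$-Goldstein critical. The function they construct is affine near each of these points, see \cite[Section 3.1 and Lemma 3.2(i)]{dy}.

\begin{theorem}\label{deterministic}
Let $n\geq3$, $\rho>0$, and assume \eqref{range}. For every deterministic algorithm there is a smooth $f\in\mathcal F(L,\Delta)\cap\mathcal M(\rho)$ with bounded level sets for which none of $x^1,\dots,x^T$ is $(\delta,\epsilon)$-Goldstein critical.
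\end{theorem}

\begin{proof}
The inequalities \eqref{range} remain true for some $L'<L$ and $\Delta'<\Delta$. Let $F\in\mathcal F(L',\Delta')$ be the function of \cite{dy} and $S=\{x^1,\dots,x^T\}$ the queries made on $F$. Apply Corollary \ref{lipschitz} with a ball $B$ containing all $B(x^k,\delta)$. Since $f(0)=F(0)$, we have $f\in\mathcal F(L,\Delta)$ for small $\zeta$. The germs of $f$ and $F$ agree on $S$, so the algorithm makes the same first $T$ queries on $f$. Finally,
\[
\partial_\delta f(x^k)\subset\partial_{\delta+\zeta}F(x^k)+B(0,\zeta).
\]
As $\partial F$ is bounded and has closed graph, $\dist(0,\partial_{\delta+\zeta}F(x^k))$ tends to $\dist(0,\partial_\delta F(x^k))>\epsilon$ for $\zeta\to0$. So no $x^k$ is Goldstein critical for $f$ if $\zeta$ is small.
\end{proof}

\subsection{Randomized algorithms}
Randomization makes Goldstein criticality attainable at a cost independent of $n$ \cite{zhang}. It does not help with near-criticality. We follow the plan of Kornowski and Shamir \cite{ks}, who hide a descending channel behind a point which is hard to locate. To apply Theorem \ref{density} we need a smooth version with a bounded channel and a convex background, and we give the details.

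\begin{theorem}\label{randomized}
Let $n\geq2$, $\rho>0$ and $T\geq1$. For every randomized algorithm there is a smooth $f\in\mathcal F(8,5)\cap\mathcal M(\rho)$ with bounded level sets such that
\[
\mathbb P\big(\mbox{one of }x^1,\dots,x^T\mbox{ is }(\tfrac12,\tfrac12)\mbox{-near-critical}\big)\leq2T\,e^{-(n-1)/242}.
\]
\end{theorem}

\begin{proof}
1) We first construct a random convex function of one variable. Choose $0<\theta\leq1/100$ with $20T\theta\leq e^{-(n-1)/242}$, and put $r_k=\theta^k$ and $\nu=r_{T+1}$. Let $a_0=b_0=0$ and $b_k=b_{k-1}+5r_k$. Let the increments $a_k-a_{k-1}$, $1\leq k\leq T$, be independent and uniform on $[-r_k,r_k]$. Then $|a_l-a_k|\leq2r_{k+1}$ for $l\geq k$. Define
\[
p_k(t)=(2-k/T)\,|t-a_k|+b_k,\qquad q_k=\max\{p_0,\dots,p_k\}\qquad(0\leq k\leq T).
\]
The triangle inequality gives $p_l(t)-p_{l-1}(t)\leq7r_l-|t-a_{l-1}|/T$. If $|t-a_k|\geq9Tr_{k+1}$, the right hand side is nonpositive for all $l>k$, so $q_T(t)=q_k(t)$. For $k<T$ we have $p_k(a_T)\leq4r_{k+1}+b_k<b_T$. Hence $q_T$ attains its minimum $b_T$ at $a_T$. It is convex and piecewise affine, with slopes of modulus in $[1,2]$.

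Let $h_k$ be the convolution of $q_k$ with a fixed mollifier supported in $[-\nu,\nu]$, and $h=h_T$. Then $h$ is smooth, convex and $2$-Lipschitz, $h\geq b_T$, and
\begin{equation}\label{h1}
|h'(t)|\geq1\ \mbox{ if }|t-a_T|\geq\nu,\qquad h(t)\leq b_T+4\nu\ \mbox{ otherwise}.
\end{equation}
If $|t-a_k|>20Tr_{k+1}$, then $|t-a_T|>18\nu$. Since $\nu\leq r_{k+1}$, we obtain
\begin{equation}\label{h2}
|t-a_k|>20Tr_{k+1}\quad\Longrightarrow\quad h=h_k\mbox{ near }t,\quad h(t)\geq b_T+17\nu .
\end{equation}

2) Write $x=(t,z)\in\R\times\R^{n-1}$. Let $N(z)$ be the average of $\max\{\|z\|,u\}$ with respect to a smooth probability density for $u$, compactly supported in $(0,\nu)$. Then $N$ is smooth, convex and $1$-Lipschitz, $\|z\|\leq N(z)\leq\|z\|+\nu$, and $N(z)=\|z\|$ for $\|z\|\geq\nu$. Choose smooth functions $\ell,\psi$ on $\R$ with
\begin{gather*}
\ell(u)=3u\ \mbox{ for }u\leq1,\qquad0\leq\ell'\leq3,\qquad\ell\leq4,\\
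\psi(u)=0\ \mbox{ for }u\leq0,\qquad0\leq\psi'\leq1,\qquad\psi'(u)=1\ \mbox{ for }u\geq\nu .
\end{gather*}
Let $w$ be uniform on the unit sphere of $\R^{n-1}$, independent of the $a_k$, and put
\[
G(x)=h(t)+N(z),\qquad Y(x)=\ell(w^\top z)+16\nu+b_T-G(x),\qquad F=G-\psi(Y).
\]
Outside the compact set $\{Y\geq0\}$, the function $F$ equals the coercive convex function $G$. Theorem \ref{density} yields a smooth $f\in\mathcal M(\rho)$ with bounded level sets such that
\begin{equation}\label{hidden}
\|f-F\|_{C^1}\leq\tfrac14,\qquad f=G\ \mbox{ on }\{Y<0\}.
\end{equation}
With $\gamma=\psi'(Y(x))\in[0,1]$ we have
\[
\nabla F(x)=(1+\gamma)\big(h'(t),\nabla N(z)\big)-\gamma\,\ell'(w^\top z)\,(0,w),
\]
so $\|\nabla F\|\leq2\sqrt5+3<7.5$. Moreover $F(0)\leq G(0)\leq b_T+7\theta$ and $F\geq b_T-4-16\nu$. Hence $f\in\mathcal F(8,5)$.

3) We claim that $\|\nabla F(x)\|\geq1$ unless $w^\top z>1$ and $\|z\|\leq5$. If $\|z\|>5$, then $\gamma=0$ and $\|\nabla N(z)\|=1$. If $|t-a_T|\geq\nu$, the claim follows from \eqref{h1}. There remains the case $|t-a_T|<\nu$ and $w^\top z\leq1$, in which $\ell'(w^\top z)=3$ and $G(x)\leq b_T+\|z\|+5\nu$.

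If $\gamma=1$, then $(0,w)^\top\nabla F(x)\leq2-3=-1$. If $\gamma<1$, then $Y(x)<\nu$, which implies $3w^\top z+10\nu<\|z\|$. Therefore $\|z\|>\nu$, and $e=\nabla N(z)=z/\|z\|$ satisfies $w^\top e<1/3$. We conclude that
\[
\|\nabla F(x)\|^2\geq\|(1+\gamma)e-3\gamma w\|^2\geq(1+\gamma)^2-2\gamma(1+\gamma)+9\gamma^2\geq1 .
\]
This proves the claim. By \eqref{hidden}, every $(\frac12,\frac12)$-near-critical point of $f$ has $w^\top z>\frac12$ and $\|z\|\leq\frac{11}2$, and so
\begin{equation}\label{cone}
w^\top z>\|z\|/11 .
\end{equation}

4) Run the algorithm, answering its $k$th query $x^k=(t_k,z_k)$ by the germ of $h_k(t)+N(z)$. In this run $x^k$ depends only on the seed and on $a_1,\dots,a_{k-1}$. Should the answers become inconsistent with any function, we continue the run by an arbitrary fixed rule. Let $\mathcal E$ be the event that
\[
|t_k-a_k|>20Tr_{k+1}\quad\mbox{and}\quad w^\top z_k\leq\|z_k\|/11\qquad\mbox{for all }k\leq T .
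\]
For each $k$ the first condition fails with probability at most $20T\theta$. The second fails with probability at most $e^{-(n-1)/242}$, because the cap $\{w^\top e\geq c\}$ has normalized measure at most $e^{-(n-1)c^2/2}$ for a unit vector $e$ and $0\leq c<1$ \cite[Lemma 2.2]{ball}. So $\mathcal E$ fails with probability at most $2Te^{-(n-1)/242}$. By Fubini's theorem we can fix $a_1,\dots,a_T$ and $w$, and with them $f$, so that the same bound holds with respect to the seed alone.

On $\mathcal E$, \eqref{h2} shows that the $k$th answer is the germ of $G$ at $x^k$. Since $\ell(u)\leq3u$, it also gives
\[
Y(x^k)\leq3w^\top z_k-\|z_k\|-\nu<0 .
\]
By \eqref{hidden} the answer is therefore the germ of $f$, and the run coincides with the run on $f$. No $x^k$ with $k\leq T$ satisfies \eqref{cone}, so none of them is near-critical.
\end{proof}

\begin{remark}
For the data of Theorem \ref{randomized} and $\rho\leq\frac12$, Proposition \ref{easy} needs fewer than $10^6$ queries in every dimension if $f$ is $\rho$-weakly convex or $\rho$-weakly concave on all of $\R^n$. By Remark \ref{rigid}, the same holds for smooth members of $\mathcal M(0)$ with bounded level sets. The hypothesis $\rho>0$ can thus not be dropped.
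\end{remark}

\begin{remark}
The order $2^{\Theta(n)}$ is exact in both theorems. For $f\in\mathcal F(L,\Delta)$ the function $f+\frac\epsilon2\|\cdot\|$ attains its minimum in $B(0,2\Delta/\epsilon)$. A net of mesh $\delta\epsilon/(2L+\epsilon)$ in this ball contains a point whose value is within $\delta\epsilon/2$ of the minimum, and by Ekeland's variational principle that point is $(\delta,\epsilon)$-near-critical for $f$. For fixed $L,\Delta,\delta,\epsilon$ there is such a net with $2^{O(n)}$ points.
\end{remark}

\section*{Conclusion}
In dimension $n\geq2$ and for every $\rho>0$, functions which are near each point $\rho$-weakly convex or $\rho$-weakly concave approximate all Lipschitz functions locally uniformly. In the settings of Theorems \ref{deterministic} and \ref{randomized}, finding their approximately critical points takes exponentially many queries in the dimension, as it does without any structure. The convergence theorem of \cite{dgno} can therefore not be complemented by a bound polynomial in $n$ which otherwise depends only on the tolerances, the Lipschitz constant, the initial gap and a positive one-sided curvature constant, whichever local algorithm is used. Such a bound needs further information, and by Proposition \ref{easy} a uniform radius on which the type can be kept fixed is enough.

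\end{document}
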